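\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{\bf Sharp binomial and Pascal bounds for matroids motivated by Chv\'atal's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chv\'atal's theorem and its analogue for the Pascal distribution concern the successes in independent trials. We extend both to experiments in which a success is an increase of rank in a matroid. Let $R$ be the rank of a random subset of an $n$-element matroid, the elements being kept independently with arbitrary probabilities. We prove that $P(R\ge r)\ge P(B(n,E[R]/n)\ge r)$ for every integer $r\le E[R]$, where $B(n,p)$ is binomial. Next, let $\tau$ be the number of i.i.d.\ draws from a finite matroid, or from $\mathbb R^d$, needed to reach rank $r$, and assume $E[\tau]<\infty$. We prove that the Pascal distribution with the same mean minimizes $P(\tau\le n)$ for every integer $n\le E[\tau]-1$, and that $P(\tau\le E[\tau])\ge (r/(r+1))^r$. These bounds are best possible.
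\end{abstract}

\section{Introduction and main results}

Consider independent trials with success probability $p$. Write $B(n,p)$ for the number of successes in $n$ trials, and $B^*(r,p)$ for the number of trials needed to get $r$ successes, a Pascal variable with mean $r/p$. By Chv\'atal's theorem \cite{BPR,Ja,Su}, for $n\ge2$ the least of the numbers
$$q_m:=P(B(n,m/n)\le m),\qquad m=0,\ldots,n,$$
occurs at the integer nearest to $2n/3$.

Several recent papers ask how much mass other distributions must put on one side of their mean. They treat, among others:
\begin{itemize}
\item the Poisson and geometric laws, and the Pascal law with $r\le3$ (Li, Xu and Hu \cite{LXH});
\item some continuous infinitely divisible laws (Hu et al.\ \cite{HLZZ});
\item discrete laws that are log-concave (Alqasem et al.\ \cite{AAMM}) or have increasing failure rate (Ai et al.\ \cite{AKKP});
\item sums of independent nonnegative variables (Fu et al.\ \cite{Fu}, Ling \cite{Li}, Han and Nie \cite{HN}).
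\end{itemize}
Our starting point is the theorem of Guo, Tao and Hu \cite{GTH} on the negative binomial distribution. For a positive integer $r$ it reads
\begin{equation}\label{GTH}
\inf_{0<p\le1}P\left(B^*(r,p)\le \frac rp\right)=\left(\frac r{r+1}\right)^r .
\end{equation}

In many experiments a draw is a success only if it brings something new: an unseen coupon, an edge that joins two components, or a vector outside the span of the earlier ones. The successes are then dependent, and their number usually has no tractable distribution. We show that the binomial and Pascal laws are nevertheless the worst cases below the mean, so that both Chv\'atal's theorem and (\ref{GTH}) extend with unchanged constants.

A \emph{matroid} on a finite set $\Omega$ is given by a rank function $\rk$ on the subsets of $\Omega$, such that $\rk(\emptyset)=0$ and, for every $e\in\Omega$, the increment $\rk(S\cup\{e\})-\rk(S)$ lies in $\{0,1\}$ and is nonincreasing in $S$. An element of rank $0$ is a \emph{loop}. The three examples above are matroids. The \emph{free} matroid has $\rk(S)=|S|$.

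Our first main result concerns the number of successes.

\begin{thm}\label{thm-rank}
Let $S$ be a random subset of a matroid with $n\ge1$ elements, containing each element $e$ independently with probability $p_e\in[0,1]$. Put $R=\rk(S)$. Then for every integer $r\le E[R]$,
\begin{equation}\label{rank}
P(R\ge r)\ \ge\ P\left(B\left(n,\frac{E[R]}n\right)\ge r\right).
\end{equation}
Equality holds for the free matroid with equal $p_e$.
\end{thm}

For $r=\lfloor E[R]\rfloor$ the right side of (\ref{rank}) is at least $P(B(n,r/n)\ge r)=q_{n-r}$. Chv\'atal's theorem therefore gives the following.

\begin{cor}
Fix $n\ge2$. The minimum of $P(R\ge\lfloor E[R]\rfloor)$ over all matroids with $n$ elements and all $(p_e)$ equals $q_m$, where $m$ is the integer nearest to $2n/3$.
\end{cor}

Our second main result concerns the waiting time.

\begin{thm}\label{thm-time}
Let $X_1,X_2,\ldots$ be i.i.d.\ elements of a finite matroid, or i.i.d.\ random vectors in $\mathbb R^d$ with the linear rank. For a positive integer $r$ put
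$$\tau=\inf\{n:\ \rk(\{X_1,\ldots,X_n\})\ge r\},$$
and assume $E[\tau]<\infty$. Then for every integer $n\ge r$,
\begin{equation}\label{time}
P(\tau\le n)\ \ge\ P(B^*(r,p)\le n),\qquad p=\frac r{\max\{E[\tau],\,n+1\}}.
\end{equation}
Consequently
\begin{equation}\label{mean}
P(\tau\le E[\tau])\ \ge\ \left(\frac r{r+1}\right)^r>\frac1e .
\end{equation}
\end{thm}

\begin{rem}\rm
If $X_i$ is standard Gaussian in $\mathbb R^r$ with probability $p$, and $0$ otherwise, then $\tau$ has the law of $B^*(r,p)$. So (\ref{time}) is attained whenever $n\le E[\tau]-1$, and by (\ref{GTH}) the constant $(r/(r+1))^r$ in (\ref{mean}) is optimal. The theorem covers the time to collect $r$ coupons with unequal probabilities, and the time to connect a graph on $r+1$ vertices by i.i.d.\ edges.
\end{rem}

\begin{rem}\rm
Theorem \ref{thm-rank} has no counterpart for the upper tail. Take $n=2r$, $\rk(S)=\min\{|S|,r\}$, and equal $p_e$ with $E[R]=r-1$. As $r\to\infty$, $P(R\ge r)$ tends to $1$, while the binomial tail tends to $1/2$. Unit increments are needed in (\ref{mean}): if each draw adds $2$ with probability $\varepsilon$ and $1$ otherwise, the time $\tau$ to reach $2$ has $P(\tau\le E[\tau])=\varepsilon$.
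\end{rem}

For the free matroid, Theorem \ref{thm-rank} is due to Hoeffding \cite{Ho}; see also Jogdeo and Samuels \cite{JS}. For general matroids, the earlier bounds known to us are of Chernoff type, such as $P(R\le E[R]-t)\le\exp(-t^2/(2E[R]))$; see Boucheron, Lugosi and Massart \cite{BLM} and Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}. Theorem \ref{thm-rank} replaces them by the exact worst case. Closest to Theorem \ref{thm-time}, apart from (\ref{GTH}), is the concavity of $P(\tau\le n)^{1/n}$ in the law of $X_1$. Kova\v cevi\'c \cite{Ko} derived this from the Lorentzian polynomials of Br\"and\'en and Huh \cite{BH}.

The two proofs are independent. The first is an induction that reduces to a two-point inequality, as in Bobkov \cite{Bob}. It follows a tail probability together with truncated means, an idea that also appears in \cite{Li,HN}. The second is modelled on Kwapie\'n's comparison \cite{Kw} of the median and mean of a convex function of a Gaussian vector by means of Ehrhard's inequality. We prove the concavity statement that it needs by a maximum principle in the spirit of Borell \cite{Bor}, combined with induction on contractions as in \cite{ALOV,BH}.

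\section{Proof of Theorem \ref{thm-rank}}

We fix some notation and then prove three lemmas. Put
$$b_{k,N}(z)=P(B(N,z)=k),\qquad F_{k,N}(z)=P(B(N,z)\ge k).$$
For $1\le k\le N$, $F_{k,N}$ is the distribution function of the Beta$(k,N-k+1)$ law, and
\begin{equation}\label{basic}
F_{k,N}'(z)=Nb_{k-1,N-1}(z)=\frac kz\,b_{k,N}(z),\qquad F_{k,N}(z)=F_{k,N-1}(z)+z\,b_{k-1,N-1}(z).
\end{equation}
Define $J=J_{k,N}$ and $\varphi_{k,N}$ on $(0,1)$ by
$$J(F_{k,N}(z))=b_{k,N}(z),\qquad \varphi_{k,N}=-J'/J .$$
Let $j=N-k$. At the point $v=F_{k,N}(z)$, differentiation gives
\begin{equation}\label{J}
1-J'=\frac{jz}{k(1-z)},\qquad -JJ''=\frac{jz}{k^2(1-z)^2},\qquad
\varphi_{k,N}=\frac{Nz-k}{k(1-z)b_{k,N}(z)} .
\end{equation}
Thus $J$ is positive and concave, with $J(0+)=0$ and $J'(0+)=1$. For $j\ge1$, (\ref{J}) also yields
\begin{equation}\label{ode}
-JJ''=\frac{1-J'}k+\frac{(1-J')^2}j .
\end{equation}

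\begin{lem}\label{lem-mono}
If $2\le k<N$, then $\varphi_{k,N}\ge\varphi_{k-1,N-1}$ on $(0,1)$.
\end{lem}

\noindent{\bf Proof.} Let $J=J_{k,N}$ and $K=J_{k-1,N-1}$. Both have the same $j\ge1$. We must show that
$$w:=J'K-JK'=JK(\varphi_{k-1,N-1}-\varphi_{k,N})\le0.$$
Clearly $w(0+)=0$. As $z\to1$ we have $1-F_{k,N}(z)\sim\binom N{j+1}(1-z)^{j+1}$. Hence, as $v\to1$, both $(1-v)\varphi_{k,N}(v)$ and $(1-v)\varphi_{k-1,N-1}(v)$ tend to $j/(j+1)$, and $JK=O((1-v)^{2j/(j+1)})=O(1-v)$. So $w(1-)=0$.

Suppose that $(a,a')$ is a maximal interval on which $w>0$. We show that $w'>0$ there, which contradicts $w(a'-)=0$. Put
$$\sigma=K/J,\qquad \eta=1-K'>0,\qquad \zeta=\sigma(1-J')>0 .$$
Then $\zeta=\sigma-1+\eta-w/J$, and (\ref{ode}) gives
\begin{equation}\label{wprime}
\sigma w'=\frac\eta{k-1}+\frac{\eta^2}j-\frac{\sigma\zeta}k-\frac{\zeta^2}j .
\end{equation}
The function $\eta$ is increasing, and $\sigma'=-w/J^2<0$ on $(a,a')$.

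Fix $v\in(a,a')$. If $\sigma(v)\le1$, then $\zeta(v)<\eta(v)$, and $w'(v)>0$ by (\ref{wprime}). If $\sigma(v)>1$, then $a>0$, since $\sigma(0+)=1$. Replacing $\zeta$ by $\sigma-1+\eta$ in (\ref{wprime}), we get $\sigma w'\ge-\eta\Lambda(\sigma,\eta)$ on $[a,a')$, with equality at $a$, where
$$\Lambda(\sigma,\eta)=\frac1\eta\left(\frac{\sigma(\sigma-1)}k+\frac{(\sigma-1)^2}j\right)+\frac\sigma k+\frac{2(\sigma-1)}j-\frac1{k-1}.$$
For $\sigma\ge1$, this is strictly increasing in $\sigma$ and nonincreasing in $\eta$. Since $w'(a)\ge0$, we have $\Lambda\le0$ at $a$. Hence $\Lambda<0$ at $v$, and again $w'(v)>0$.\hfill$\Box$

\bigskip
For a fixed $u_0\in(0,1)$ and $v\in[u_0,1)$, define
\begin{equation}\label{chi}
\chi_{k,N}(v)=\frac{\varphi_{k,N}(v)}{1+(v-u_0)\varphi_{k,N}(v)}=-\frac{J'(v)}{T(v)},\qquad T(v)=J(v)-(v-u_0)J'(v).
\end{equation}
Both denominators are positive, because concavity gives $T(v)\ge J(u_0)>0$. The next lemma is the two-point inequality.

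\begin{lem}\label{lem-two}
Let $2\le r<n$, $0<u_0<u_1<1$ and $0<\theta<1$, and put $u=(1-\theta)u_0+\theta u_1$. Then
$$(1-\theta)\varphi_{r,n-1}(u_0)+\theta\chi_{r-1,n-1}(u_1)\le\chi_{r,n}(u).$$
\end{lem}

\noindent{\bf Proof.} Write $c=\varphi_{r,n-1}(u_0)$, $\chi=\chi_{r,n}$, $\chi_1=\chi_{r-1,n-1}$, $j=n-r$, and
$$\psi(v)=\frac{\chi(v)-c}{v-u_0},\qquad \psi_1(v)=\frac{\chi_1(v)-c}{v-u_0}.$$
The assertion is that $\psi_1(u_1)\le\psi(u)$. By Lemma \ref{lem-mono} and (\ref{chi}), we have $\chi\ge\chi_1$ and $\psi\ge\psi_1$.

{\it Step 1. The shape of $\chi$ and $\chi_1$.} Let $(k,N)$ be $(r,n)$ or $(r-1,n-1)$. Put $v=F_{k,N}(z)$ and $W=\sqrt z/(1-z)$, an increasing function of $v$. By (\ref{J}),
\begin{equation}\label{shape}
\chi_{k,N}'=-\frac{JJ''}{T^2}=\frac j{k^2}\left(\frac WT\right)^2,\qquad
\frac{dT}{dW}=\frac jk\,(v-u_0)\,\frac{2\sqrt z}{1+z}.
\end{equation}
So $\chi_{k,N}''$ has the sign of $T-W\,dT/dW$. This quantity is strictly decreasing on $[u_0,1)$, since $dT/dW$ is strictly increasing. Hence $\chi_{k,N}''$ changes sign at most once, from positive to negative.

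{\it Step 2. A common tangent.} Define $y$ by $F_{r,n-1}(y)=u_0$, and put
$$\beta=b_{r-1,n-1}(y),\quad v_1=u_0+y\beta=F_{r,n}(y),\quad v_2=u_0+\beta=F_{r-1,n-1}(y).$$
Since $r(1-y)b_{r,n-1}(y)=jy\beta$, we have $c=((n-1)y-r)/(jy\beta)$. Consider $\chi$ at $v_1$ and $\chi_1$ at $v_2$. In both cases $z=y$, and
$$T=\frac{jy\beta}{k(1-y)},\qquad \chi_{k,N}=\frac{Ny-k}{jy\beta},\qquad\chi_{k,N}'=\frac1{jy\beta^2}.$$
Thus the line $\lambda(v)=c+(v-u_0)/(jy\beta^2)$ is tangent to $\chi$ at $v_1$ and to $\chi_1$ at $v_2$. At these points
$$T-W\frac{dT}{dW}=\frac{jy}{k(1-y)}\left(\beta-\frac{2(v-u_0)}{1+y}\right),$$
so $\chi''(v_1)>0$ and $\chi_1''(v_2)<0$.

{\it Step 3. Comparison of the slopes.} The initial interval on which $\chi$ is convex contains $v_1$, so $\chi\ge\lambda$ there. Beyond that interval $\chi$ is concave, and $\chi(v_2)\ge\chi_1(v_2)=\lambda(v_2)$. Hence $\chi\ge\lambda$ on all of $[u_0,v_2]$, that is,
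\begin{equation}\label{slope}
\psi(v)\ge\psi_1(v_2),\qquad u_0<v\le v_2 .
\end{equation}
The function $(v-u_0)^2\psi_1'(v)$ has derivative $(v-u_0)\chi_1''(v)$. So it first increases (possibly on an empty interval) and then decreases. It vanishes at $v_2$, where it is strictly decreasing. Therefore $\psi_1'<0$ on $(v_2,1)$, while on $(u_0,v_2)$ the sign of $\psi_1'$ changes at most once, from negative to positive.

If $u\ge v_2$, then $\psi_1(u_1)\le\psi_1(u)\le\psi(u)$. If $u<v_2$, then by (\ref{slope}),
$$\psi_1(u_1)\le\max\{\psi_1(u),\psi_1(v_2)\}\le\psi(u).$$
This proves the lemma.\hfill$\Box$

\bigskip
Given $r$, attach to a bounded integer-valued random variable $Y$ the numbers
\begin{gather*}
u=P(Y\ge r),\qquad G=E[(Y-r)_+],\qquad D=E[(r-Y)_+],\\
\delta=E[Y]-r=G-D,\qquad V=\operatorname{Cov}(Y,1_{\{Y\ge r\}})=(1-u)G+uD .
\end{gather*}
For $Y=B(n,y)$ with $0<y<1$ we have $V=y(1-y)F_{r,n}'(y)$, so $\delta=\varphi_{r,n}(u)V$ by (\ref{J}). For matroids this identity becomes an inequality.

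\begin{lem}\label{lem-ind}
In the setting of Theorem \ref{thm-rank}, suppose that $0<p_e<1$ for all $e$. For every integer $r$ with $1\le r\le\rk(\Omega)$, the numbers attached to $R$ satisfy
\begin{equation}\label{ind}
\delta\le\varphi_{r,n}(u)V .
\end{equation}
\end{lem}

\noindent{\bf Proof.} Note that $0<u<1$. We use induction on $n$, treating two cases directly.

If $r=\rk(\Omega)$, then $G=0$. So (\ref{ind}) reduces to $uJ_{r,n}'(u)\le J_{r,n}(u)$, which holds by concavity.

If $r=1$, define $y$ by $(1-y)^n=1-u$. Then $V=(1-u)E[R]$ and $\varphi_{1,n}(u)=(ny-1)/((1-u)ny)$. So (\ref{ind}) says that $E[R]\le ny$. Taking the product and the sum over the non-loops, this follows from
$$(1-y)^n=\prod(1-p_e)\le\Big(1-\frac1n\sum p_e\Big)^n\le\Big(1-\frac{E[R]}n\Big)^n .$$

Now let $2\le r<\rk(\Omega)$. Choose a non-loop $e$, and put
$$\theta=p_e,\qquad R_0=\rk(S\setminus\{e\}),\qquad R_1=\rk(S\cup\{e\}).$$
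Give the subscript $i$ to the numbers attached to $R_i$. Each of $u,G,D,\delta$ is the average of its two subscripted versions with weights $1-\theta$ and $\theta$. Also $0<u_0<u_1<1$; the middle inequality is strict because $e$ lies in an $r$-element set of rank $r$. Put
$$L=(1-u_0)G+u_0D=G-u_0\delta=V+(u-u_0)\delta>0,$$
and likewise $L_i=(1-u_0)G_i+u_0D_i>0$. By (\ref{chi}), inequality (\ref{ind}) is equivalent to $\delta/L\le\chi_{r,n}(u)$.

The variables $R_0$ and $R_1-1$ are random ranks in two matroids with $n-1$ elements, obtained by deleting and contracting $e$. The induction hypothesis at the levels $r$ and $r-1$ gives
\begin{equation}\label{child}
\delta_0/L_0\le\varphi_{r,n-1}(u_0),\qquad \delta_1/L_1\le\chi_{r-1,n-1}(u_1).
\end{equation}
The increment $\Delta=R_1-R_0\in\{0,1\}$ is a nonincreasing function of $S\setminus\{e\}$. Harris's inequality \cite{Ha} states that, under a product measure on subsets, a nonincreasing function and a nondecreasing function have nonpositive covariance. Hence
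$$L_1-L_0=E[\Delta\,1_{\{R_0\ge r\}}]-u_0E[\Delta]\le0 .$$
The ratio $(G-D)/((1-u_0)G+u_0D)$ is nondecreasing in $G$ and nonincreasing in $D$, so $\delta_1/L_1\ge\delta_0/L_0$. Now $\delta/L$ is an average of these two ratios, in which the larger one has weight $\theta L_1/L\le\theta$. By (\ref{child}) and Lemma \ref{lem-two},
$$\frac\delta L\le(1-\theta)\frac{\delta_0}{L_0}+\theta\frac{\delta_1}{L_1}\le\chi_{r,n}(u).$$
This completes the induction.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm-rank}.} We may assume $r\ge1$. Put $p=E[R]/n$, $y=F_{r,n}^{-1}(u)$ and $\mathcal D(z)=E[(r-B(n,z))_+]$. We must show that $y\ge p$.

If all $p_e$ lie in $(0,1)$, Lemma \ref{lem-ind} says that $\delta/V$ is no larger for $R$ than for $B(n,y)$. The two variables have the same $u$, and $V=D+(1-u)\delta$ for each. Cross-multiplying gives
\begin{equation}\label{cross}
(np-r)\,\mathcal D(y)\le(ny-r)\,D .
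\end{equation}
By continuity, (\ref{cross}) holds for all $p_e\in[0,1]$.

Next we show that $D\le\mathcal D(p)$, by the correlation argument used for exponential moments in \cite{CVZ}. Number the elements $1,\ldots,n$, and let $R^{(i)}=\rk(S\cap\{1,\ldots,i\})$. Then $R^{(i)}=R^{(i-1)}+1_{\{i\in S\}}\Delta_i$, where $\Delta_i\in\{0,1\}$ is a nonincreasing function of $S\cap\{1,\ldots,i-1\}$. Put $a_i=p_iE[\Delta_i]$, so that $\sum a_i=np$. For convex $g$, Harris's inequality gives
$$E[g(R^{(i)})]\le E\big[(1-a_i)g(R^{(i-1)})+a_ig(R^{(i-1)}+1)\big].$$
The expression in brackets is again convex in $R^{(i-1)}$. Iterating, $E[g(R)]\le E[g(Y)]$, where $Y$ is a sum of independent Bernoulli variables with means $a_i$. By Hoeffding \cite[Theorem 3]{Ho}, such a sum satisfies $E[g(Y)]\le E[g(B(n,p))]$ for every convex $g$. Thus $D\le\mathcal D(p)$.

If $D=0$, then $u=1$ and there is nothing to prove. Suppose that $D>0$ and $y<p$. Then $\mathcal D(y)\ge\mathcal D(p)\ge D$. Since $np-r\ge0$, (\ref{cross}) gives $(np-r)D\le(ny-r)D$, a contradiction.\hfill$\Box$

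\section{Proof of Theorem \ref{thm-time}}

Two lemmas come first. We use the following theorem of Arab, Oliveira and Wiklund \cite{AOW}. If $I_{a,b}$ is the Beta$(a,b)$ distribution function, then $I_{a',b'}^{-1}\circ I_{a,b}$ is convex whenever $0<a'\le a$ and $b'\ge b>0$. In particular,
\begin{equation}\label{AOW}
F_{k,N}^{-1}\circ F_{k+1,N}\ \text{ is convex for }1\le k<N.
\end{equation}

For $1\le k\le N$ define
$$Z(y,a)=F_{k,N}^{-1}\big(F_{k+1,N}(y)+a\,b_{k,N}(y)\big)$$
on the open set of $(y,a)\in(0,1)\times\mathbb R$ where the argument of $F_{k,N}^{-1}$ lies in $(0,1)$. Subscripts of $Z$ denote partial derivatives.

\begin{lem}\label{lem-Z}
We have $Z_a>0$ and $yZ_y\ge Z$. If $a\ge0$, then $Z_{yy}\ge0$.
\end{lem}

\noindent{\bf Proof.} Clearly $Z_a>0$. Put $i=k-1$ and $j=N-k$. If $j=0$, then $Z=a^{1/k}y$, so assume $j\ge1$. Write $F=F_{k,N}$, $b=b_{k,N}$, $f=F'$, and $g(z)=f'(z)/f(z)=i/z-j/(1-z)$. Fix $y$, and put
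$$\alpha=\frac{b'(y)}{b(y)}=\frac ky-\frac j{1-y},\qquad \gamma=\frac{b''(y)}{b(y)}=\alpha^2-\frac k{y^2}-\frac j{(1-y)^2}.$$
In place of $a$ we use the variable $z=Z(y,a)\in(0,1)$, or $w=F(z)=F(y)+(a-1)b(y)$. Put $\rho(z)=Z_y$ and $\Theta(w)=f(z)Z_{yy}$. Differentiating the definition of $Z$ gives
\begin{align*}
f(z)\rho(z)&=f(y)+\alpha(w-F(y)),\\
\Theta(w)&=f'(y)+\gamma(w-F(y))-f'(z)\rho(z)^2 .
\end{align*}
Hence $\rho'=\alpha-g\rho$, $\rho(y)=1$, $\rho'(y)=1/y$ and $\Theta(F(y))=0$. Moreover $\Theta'(w)=\gamma-\alpha^2+\rho'^2-g'\rho^2$, that is,
\begin{equation}\label{A}
\Theta'(w)=A(z)-A(y),\qquad A(z)=\rho'^2+\frac{i\rho^2}{z^2}+\frac{j\rho^2}{(1-z)^2}.
\end{equation}

{\it Step 1. The inequality $yZ_y\ge Z$.} The function $f(z)(y\rho(z)-z)$ vanishes at $y$ and has derivative $jf(z)\big(\frac z{1-z}-\frac y{1-y}\big)$. So it is nonnegative.

{\it Step 2. Convexity for $a\ge1$, that is, for $z\ge y$.} The function $f(z)\big((1-y)\rho(z)-(1-z)\big)$ vanishes at $y$. Its derivative is
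$$f(z)\Big(1+\frac{k(1-y)}y-\frac{i(1-z)}z\Big)>0\qquad(z\ge y).$$
So $\rho/(1-z)\ge1/(1-y)$, and then $\rho'+i\rho/z=\alpha+j\rho/(1-z)\ge k/y$. By the Cauchy--Schwarz inequality, $\rho'^2+i\rho^2/z^2\ge k/y^2$. Thus $A(z)\ge A(y)$, and $\Theta\ge0$ by (\ref{A}).

{\it Step 3. Convexity for $0\le a\le1$, that is, for $z_0\le z\le y$ with $z_0=Z(y,0)$.} Here $\rho>0$, because $f(z)\rho(z)=(1-a)F_{k+1,N}'(y)+af(y)$. Put $\rho_0=\rho-z\rho'$ and $\rho_1=\rho+(1-z)\rho'$. Then $\rho_0(y)=0$, $\rho_1(y)=1/y$, $\rho_0'=-z\rho''$, $\rho_1'=(1-z)\rho''$, and
\begin{equation}\label{rho}
\rho''=\frac{i\rho_0}{z^2}+\frac{j\rho_1}{(1-z)^2},\qquad
\frac{A'}2=\frac{j\rho_1^2}{(1-z)^3}-\frac{i\rho_0^2}{z^3}.
\end{equation}
We claim that for some $z_1\in[z_0,y]$, $A'\le0$ on $(z_0,z_1)$ and $A'\ge0$ on $(z_1,y)$. This is clear if $i=0$, so let $i\ge1$.

First, $\rho''>0$ on $(0,y]$. Indeed, $\rho''(y)>0$. At a largest zero of $\rho''$ in $(0,y)$ we would have $\rho_0>0$, hence $\rho_1<0$, and also $\rho_0'=\rho_1'=0$. This gives $\rho'''=-2i\rho_0/z^3+2j\rho_1/(1-z)^3<0$, which is impossible as $\rho''>0$ to the right.

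So on $(0,y)$ the function $\rho_0$ is positive and decreasing, and $\rho_1$ is increasing. At a point of $[z_0,y)$ where $\rho_1\le0$, the inequalities $\rho''>0$ and $\rho=(1-z)\rho_0+z\rho_1>0$ read
$$\frac{j|\rho_1|}{(1-z)^2}<\frac{i\rho_0}{z^2},\qquad \frac{|\rho_1|}{1-z}<\frac{\rho_0}z .$$
Their product gives $A'<0$. Where $\rho_1>0$, the ratio of the first term of $A'/2$ in (\ref{rho}) to $i\rho_0^2/z^3$ is increasing. The claim follows.

By (\ref{A}), $\Theta$ is convex on $[F(z_1),F(y)]$ and has a double zero at $F(y)$. So it is nonnegative there. On $[F(z_0),F(z_1)]$ it is concave, and $\Theta(F(z_0))\ge0$ by (\ref{AOW}). So it is nonnegative there too.\hfill$\Box$

\bigskip
Given a matroid on $\Omega$, let $\Omega^+=\Omega\cup\{o,*\}$. Here $o$ is an extra loop and $*$ is a joker. The rank of a finite sequence in $\Omega^+$ is defined as the rank of the set of its entries in $\Omega$, plus the number of its jokers. For a probability vector $x$ on $\Omega^+$, let $u(x)$ be the probability that $n$ independent draws from $x$ have rank at least $r$.

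\begin{lem}\label{lem-h}
For $1\le r\le n$, the function $h=F_{r,n}^{-1}\circ u$ is concave on the simplex of probability vectors.
\end{lem}

\noindent{\bf Proof.} Let $\bar h(x)$ be the total mass of the non-loops, including $*$. We use induction on $r$. If $r=1$, then $h=\bar h$ is linear.

Let $r\ge2$. By continuity it suffices to work on the convex set where $x_o>0$ and $x_*>0$. There $0<u<1$, so $h$ is smooth near each point in the hyperplane $\sum x_\omega=1$. Let $H$ be its Hessian, a bilinear form on vectors with coordinate sum $0$. We identify $\omega\in\Omega^+$ with a vertex of the simplex, write $\partial_\xi$ for the derivative in a direction $\xi$, and put
$$\ell_\omega(x)=h(x)+\partial_{\omega-x}h(x).$$
Let $u_\omega(x)$ be the probability that $\omega$ together with $n-1$ draws has rank at least $r$. Since $\partial_{\omega-x}u=n(u_\omega-u)$, (\ref{basic}) gives
\begin{equation}\label{uomega}
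u_\omega=F_{r,n-1}(h)+\ell_\omega\,b_{r-1,n-1}(h).
\end{equation}
In particular $\ell_\omega\ge\ell_o$, because $u_\omega\ge u_o$. Call $x$ \emph{good} if $\ell_o(x)\ge0$ and $H$ is negative semidefinite at $x$.

{\it Step 1. Points supported on the loops and $*$ are good.} The function $F_{r,n}(\bar h)$ is what $u$ becomes if every non-loop is treated as a joker. So $u-F_{r,n}(\bar h)$, written as a homogeneous polynomial, has no terms of degree $0$ or $1$ in the non-loops of $\Omega$. Its part of degree $2$ in them is
$$-\binom n2\binom{n-2}{r-2}x_*^{r-2}\Big(\sum_{\omega\text{ loop}}x_\omega\Big)^{n-r}\sum_C\Big(\sum_{e\in C}x_e\Big)^2 .$$
Here $C$ runs over the classes of the equivalence relation $\rk(\{e,e'\})=1$ on the non-loops of $\Omega$. Hence, at the points in question, $h$ agrees with $\bar h$ to first order and $H$ is negative semidefinite. Also $\ell_o=\bar h(o)=0$.

{\it Step 2. Moving towards a non-loop $e\in\Omega$ preserves goodness.} Let $x(t)$, $t\ge0$, solve $\dot x=e-x$ with $x(0)$ good. The function $u_e$ is the function $u$ of the contracted matroid $S\mapsto\rk(S\cup\{e\})-1$ on $\Omega$, with parameters $r-1$ and $n-1$. So $h_e=F_{r-1,n-1}^{-1}\circ u_e$ is concave by induction. By (\ref{uomega}),
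$$h_e=Z(h,\ell_e),\qquad\text{with }(k,N)=(r-1,n-1).$$
For a fixed direction $\xi$ we have
\begin{equation}\label{dl}
\partial_\xi\ell_e=H(\xi,e-x),\qquad \partial_\xi^2\ell_e=\dot H(\xi,\xi)-H(\xi,\xi),\qquad \dot\ell_o=H(o-x,e-x).
\end{equation}

Concavity and $h_e(o)=0$ give $h_e+\partial_{o-x}h_e\ge0$. By (\ref{dl}) and Lemma \ref{lem-Z}, this yields
$$Z_a\dot\ell_o+Z_y\ell_o\ge hZ_y-Z\ge0 .$$
So $\ell_o$ stays nonnegative. Hence $\ell_e\ge0$, and $Z_{yy}(h,\ell_e)\ge0$ along the path. Expand $\partial_\xi^2h_e\le0$ by the chain rule and discard the term $Z_{yy}(\partial_\xi h)^2$. With (\ref{dl}) we get $\dot H(\xi,\xi)\le2H(\xi,Q_t\xi)$, where
$$Q_t\xi=\frac{(Z_a-Z_y)\xi-\big(2Z_{ya}\,\partial_\xi h+Z_{aa}H(\xi,e-x)\big)(e-x)}{2Z_a}.$$
The map $Q_t$ is linear and depends continuously on $t$. Along every solution of $\dot\xi=-Q_t\xi$, the quantity $H(\xi,\xi)$ is nonincreasing. The value of $\xi$ at any one time can be prescribed, so $H$ stays negative semidefinite.

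{\it Step 3. Every point is good.} Given $x$, start from its normalized restriction to the loops and $*$. Then restore the non-loops of $\Omega$ one at a time, normalizing each time. Each of these is a move as in Step 2, so $x$ is good.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm-time}.} For $t\in[0,1]$ put
$$U_m(t)=\sum_{k=0}^mb_{k,m}(t)P(\tau\le k),\qquad h_m=F_{r,m}^{-1}\circ U_m\quad(m\ge r).$$
Thus $U_m(t)$ is the probability that $m$ draws reach rank $r$ when each draw is replaced by a loop with probability $1-t$. Direct differentiation gives
\begin{equation}\label{U}
U_m'(t)=m\sum_{k=0}^{m-1}b_{k,m-1}(t)P(\tau=k+1),\qquad U_{m-1}(t)=U_m(t)-\frac tmU_m'(t).
\end{equation}

For a finite matroid, $h_m$ is concave by Lemma \ref{lem-h}. This covers finitely supported laws on $\mathbb R^d$. For a general law on $\mathbb R^d$, apply this to its empirical laws. By the strong law for $U$-statistics, their probabilities $P(\tau\le k)$ converge almost surely to the true ones. So $h_m$ is again concave.

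Since $\tau$ is almost surely finite, some $r$ of the draws have rank $r$. By exchangeability $P(\tau=r)>0$. So for $m\ge r$ we have $0<U_m<1$ and $U_m'>0$ on $(0,1)$.

Fix $\theta\in(0,1)$, and let $a_m+s_mt$ be the tangent line to $h_m$ at $\theta$. Then $s_m>0$ and, as $h_m(0)=0$, also $0\le a_m<1$. With $F_{r,m}=1$ on $[1,\infty)$, define
$$\widetilde U_m(t)=\begin{cases}U_m(t),&0\le t\le\theta,\\ F_{r,m}(a_m+s_mt),&t\ge\theta,\end{cases}\qquad
M_m=(m+1)\int_0^\infty(1-\widetilde U_m(t))\,dt .$$

{\it Step 1. $M_{m-1}\le M_m$ for $m>r$.} Let $t_1=(1-a_m)/s_m$. For $t\in[\theta,t_1)$ put $y=a_m+s_mt$ and
$$W(t)=\widetilde U_m(t)-\frac tm\widetilde U_m'(t)=F_{r,m-1}(y)+a_m\,b_{r-1,m-1}(y),$$
where we used (\ref{basic}). Exchanging successes and failures gives
$$F_{r,m-1}^{-1}(W(t))=1-Z(1-y,1-a_m),\qquad\text{with }(k,N)=(m-r,m-1).$$
By Lemma \ref{lem-Z}, this is concave in $t$.

Concavity of $h_m$ gives $U_m''(\theta)\le\widetilde U_m''(\theta+)$. So by (\ref{U}), $W(\theta)=U_{m-1}(\theta)$ and $W'(\theta+)\le U_{m-1}'(\theta)$. The concave function $F_{r,m-1}^{-1}\circ W$ therefore lies below the line $a_{m-1}+s_{m-1}t$. That is, $W\le\widetilde U_{m-1}$ on $[\theta,t_1)$. Since $W(t_1-)=1$, we also have $\widetilde U_{m-1}=1$ on $[t_1,\infty)$. Using (\ref{U}) on $[0,\theta]$ and integrating by parts,
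$$M_{m-1}\le m\int_0^{t_1}\Big(1-\widetilde U_m+\frac tm\widetilde U_m'\Big)dt=(m+1)\int_0^{t_1}(1-\widetilde U_m)\,dt=M_m .$$

{\it Step 2. $\liminf_m M_m\le E[\tau]$.} The contribution of $[0,\theta]$ to $M_m$ is at most
$$(m+1)\int_0^1(1-U_m)\,dt=\sum_{k=0}^mP(\tau>k)\le E[\tau].$$
Put $\varepsilon_m=1-U_m(\theta)$. The density $F_{r,m}'$ is log-concave, hence so is $1-F_{r,m}$. Bounding $\log(1-\widetilde U_m)$ by its tangent at $\theta$ and using (\ref{U}), we see that the contribution of $[\theta,\infty)$ is at most
$$\frac{(m+1)\varepsilon_m^2}{U_m'(\theta)}\le\frac{2\varepsilon_m^2}{\varepsilon_{m-1}-\varepsilon_m}\le2\left(\frac1{\varepsilon_m}-\frac1{\varepsilon_{m-1}}\right)^{-1}.$$
Since $\sum_{m\ge k} b_{k,m}(\theta)=1/\theta$, we have $\sum_{m\ge0}\varepsilon_m=E[\tau]/\theta<\infty$. So the differences $1/\varepsilon_m-1/\varepsilon_{m-1}$ are unbounded, and the last display tends to $0$ along a subsequence.

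{\it Step 3. Conclusion.} By Steps 1 and 2, $M_n\le E[\tau]$. The function $h_n$ lies below its tangent line, and $\int_0^1(1-F_{r,n})\,dy=r/(n+1)$. Hence
$$E[\tau]\ge M_n\ge\frac{n+1}{s_n}\int_{a_n}^1(1-F_{r,n}(y))\,dy\ge\frac{r-(n+1)a_n}{s_n}.$$
It follows that $r\le(a_n+s_n)\max\{E[\tau],n+1\}$. With $p$ as in (\ref{time}), we obtain
$$h_n(1)\ge h_n(\theta)=a_n+s_n\theta\ge\theta(a_n+s_n)\ge\theta p .$$
Letting $\theta\uparrow1$ gives $P(\tau\le n)=F_{r,n}(h_n(1))\ge F_{r,n}(p)=P(B^*(r,p)\le n)$. This is (\ref{time}).

Finally, take $n=\lfloor E[\tau]\rfloor\ge r$. By (\ref{time}) and (\ref{GTH}),
$$P(\tau\le E[\tau])\ge F_{r,n}\Big(\frac r{n+1}\Big)=\lim_{p\downarrow r/(n+1)}P\Big(B^*(r,p)\le\frac rp\Big)\ge\Big(\frac r{r+1}\Big)^r .$$
This proves (\ref{mean}).\hfill$\Box$

\end{document}
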